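\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}

\title{The Price of Depth and Width in Source Prediction Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for representation learning rest on a diversity condition: a representation that fits the source tasks must also fit the target task, up to a bias $\mu$. Xu and Tewari showed that, with a ReLU unit as the prediction function, this can take exponentially many tasks in the representation dimension $d$. We ask how far their bound can be raised for ReLU networks of width $m$ and fixed depth, and how much a larger target network helps. If all tasks use one architecture with $N$ parameters, diversity with small bias takes $\mu^{-\Theta(N)}$ source tasks. Training on a net of the whole class is therefore optimal up to the constant in the exponent, although the eluder dimension bound gives only $d$ tasks. We also find a sharp threshold in depth. If the source prediction functions have $K$ hidden layers, then $d$ tasks suffice once the target network gets $K$ extra layers. With $K-1$ extra layers and fixed $d$, the number of tasks is exponential in $m^{1/2-\epsilon}$. For one hidden layer, we give nearly matching bounds on the trade-off between target width and the number of tasks.
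\end{abstract}

\section{Introduction}

A pretrained network is usually cut in two before it is reused. The lower part is kept as a representation. The upper part, which may have hidden layers of its own \citep{chen2020}, is discarded, and a new network, often a larger one, is trained in its place \citep{oquab2014}.

The standard analysis models task $t$ by a mean function $f_t\circ h^*$, where $h^*$ is a shared $d$-dimensional representation and $f_t$ is a prediction function. Following \citet{tripuraneni2020}, $T$ source tasks are diverse if every representation $h$ satisfies
\[
\text{best target error given }h\ \le\ \nu\cdot(\text{best average source error given }h)+\mu .
\]
For linear prediction functions, $d$ tasks suffice \citep{tripuraneni2020,du2021}. \citet{xu2021} took up the nonlinear case. They showed that a deep target network causes no difficulty when the source prediction functions are linear. They also showed that a single thresholded ReLU unit needs $\mu^{-\Omega(d)}$ tasks, and they related diversity to eluder dimension \citep{russo2013} and generalized rank \citep{li2022}. Their work leads to two questions.
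\begin{center}
\emph{Is the cost of diversity set by the dimension of the representation,\\ or by the size of the prediction function?}\\[3pt]
\emph{How much larger must the target network be to remove this cost?}
\end{center}

The later work that we know of does not answer them. \citet{zhang2024} treat differing covariate distributions with linear prediction functions. \citet{aliakbarpour2024} draw the target from the same distribution as the source tasks. \citet{wang2025} introduce a task-eluder dimension that bounds how often an online learner must update its representation. Depth separations \citep{telgarsky2016} exhibit one function that smaller networks cannot approximate. Here the same example must also be easy for exponentially many source tasks that someone else has chosen.

\paragraph{Main contributions.} We consider ReLU prediction functions of fixed depth and large width $m$, with polynomially small bias $\mu$.
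\begin{enumerate}
\item We find the number of extra layers that the target network needs. For fixed $d$ and comparable widths, it equals the number $K$ of hidden layers in the source prediction functions. With $K$ extra layers, $d$ tasks are diverse. With one layer fewer, at least $\mu^{-m^{1/2-\epsilon}}$ tasks are needed (Theorem~\ref{thm:depth}).
\item For a shared architecture with $N$ parameters, the optimal number of tasks is $\mu^{-\Theta(N)}$ (Theorem~\ref{thm:same}). This raises the exponent of \citet{xu2021} from $d$ to the largest possible order. Neither eluder dimension nor linear approximation accounts for it.
\item With one hidden layer, making the target network $\kappa$ times wider divides that exponent by roughly $\kappa$, and by little more (Theorem~\ref{thm:width}).
\end{enumerate}
Each lower bound on the number of tasks is also a lower bound on $\nu$, however many tasks are used.

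\section{Preliminaries}

\paragraph{Problem setup.} The feature space $\cZ$ is the Euclidean unit ball of $\mathbb R^d$, and $\sigma(x)=\max\{x,0\}$. Let $\cN_{K,m}$ be the class of functions
\[
f(z)=a^T\sigma\bigl(W_K\,\sigma(\cdots\sigma(W_1z+b_1)\cdots)+b_K\bigr)+\beta
\]
with $K\ge1$ hidden layers of $m$ units and arbitrary real parameters. Let $\cF_{K,m}$ be the subclass with $\|W_k\|_2,\|b_k\|_2,\|a\|_2\le1$ and $\beta$ unrestricted. Its members are $1$-Lipschitz on $\mathbb R^d$.

Source tasks are chosen from, and fitted in, $\cF_{so}=\cF_{K,m}$. The true target lies in $\cF_{ta}=\cF_{L,m}$ and is fitted in a class $\cG$, which may be larger. Given an input distribution $P_X$ and representations $h^*,h:\cX\to\cZ$, the best excess square loss that a class $\cG$ attains on task $f$ is
\[
\cE_\cG(h\mid f)=\inf_{g\in\cG}\E\bigl(g(h(X))-f(h^*(X))\bigr)^2 .
\]

\subsection{Diversity}

\begin{defn}\label{def:div}
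Tasks $f_1,\dots,f_T\in\cF_{so}$ are $(\nu,\mu)$-diverse for $\cG$ if, for all $P_X,h^*,h$ and all $f\in\cF_{ta}$,
\[
\cE_\cG(h\mid f)\le\frac{\nu}{T}\sum_{t=1}^T\cE_{\cF_{so}}(h\mid f_t)+\mu .
\]
We write $T^*=T^*(\cG,\mu)$ for the least $T$ attainable with any finite $\nu$, and $\nu^*=\nu^*(\cG,\mu)$ for the infimum of the $\nu$ attainable with any finite $T$.
\end{defn}

For $\cG=\cF_{ta}$ this is the inequality in Definition~1 of \citet{xu2021}. As in their Theorems~4 and~5, a counterexample may choose $P_X$, $h^*$ and $h$ after seeing the source tasks. Enlarging $\cG$ weakens the requirement, so it strengthens a lower bound.

Our theorems take $\mu$ polynomially small, which is a matter of normalization. Relaxing $\|a\|_2\le1$ to $\|a\|_2\le M$ multiplies all errors by $M^2$. The results therefore also cover a constant bias with output weights of polynomial norm.

\section{Extra layers for the target task}

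Suppose the source tasks reveal the coordinates of $h^*$. The target network can then use $K$ layers to recover $h^*$ from $h$, and $L$ more to apply the true target. This is the composition argument behind Theorems~2 and~3 of \citet{xu2021}. It looks wasteful, since harder source tasks might leave their networks no spare layers with which to compensate for a poor $h$. Our first theorem shows that the argument is optimal.

\begin{thm}\label{thm:depth}
Fix $K,L\ge1$.
\begin{enumerate}
\item[(a)] The $d$ tasks $f_t(z)=z_t$ are $(d,0)$-diverse for $\cN_{K+L,dm}$.
\item[(b)] Fix $0<\gamma\le\min\{K,2\}$ and $0<\alpha<\gamma/2$. There is $C=C(K,L,\gamma,\alpha)$ with the following property. If $m\ge C$, $0<\mu\le(dm)^{-C}$ and $(m'+1)^{K'}\le m^{K+L-\gamma}$, then for $\cG=\cN_{K',m'}$,
\[
\min\{T^*,\nu^*\}\ge\mu^{-m^{\alpha}} .
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:depth}. Taking $\gamma$ just below $1$ or $2$ gives the threshold.

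\begin{cor}\label{cor:depth}
Fix $d,K,L$ and $0<\epsilon<1/2$. Let $\cG=\cN_{L+j,dm}$, so that the target network has $j$ extra layers. There is a constant $C$ such that, for $m\ge C$ and $0<\mu\le m^{-C}$,
\[
T^*\ \begin{cases}
\ \le d & \text{if } j=K,\\
\ \ge\mu^{-m^{1/2-\epsilon}} & \text{if } j=K-1,\\
\ \ge\mu^{-m^{1-\epsilon}} & \text{if } 0\le j\le K-2.
\end{cases}
\]
In particular, for $j<K$ no finite set of tasks is $(\nu,0)$-diverse with $\nu<\infty$.
\end{cor}

When source and target tasks have the same depth, the fitted target network must thus be twice as deep, even for $d=1$. Below the stated number of tasks, the proof gives an $h$ whose source error is exactly zero. On noiseless data, this $h$ is an empirical risk minimizer over $\{h,h^*\}$ at every sample size.

\paragraph{The construction.} We take $h^*$ to be a sawtooth function of $h$, as in \citet{montufar2014} and \citet{telgarsky2016}. If a source function has few affine pieces on the range of $h^*$, its network can use nearly all of its layers to compute the sawtooth. The difficulty is to arrange this for all source tasks at once while the target oscillates $\Omega(m^L)$ times on the same range. It is not enough to hide the range in a short interval, because one task can put all its breakpoints there.

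We use a random Cantor set whose digits are tabulation hashes of their addresses, in the spirit of \citet{siegel2004} and \citet{thorup2013}. To cut this set into many pieces, a source function must match many independent digits. The target network stores the hash tables and resolves $\Omega(m)$ branches in every layer, so it loses no depth in evaluating them.

\section{Diversity with a shared architecture}

With no extra layers, one can always obtain diversity by placing a source task next to every possible target. We show that this cannot be substantially improved.

\begin{thm}\label{thm:same}
Fix $K=L\ge1$. Let $d\le m$, and let $N=dm+(K-1)m^2$, which is the number of parameters up to a constant factor. There is $C=C(K)$ such that, if $m\ge C$, $0<\mu\le m^{-C}$ and $\cF_{K,m}\subseteq\cG\subseteq\cN_{K,m}$, then
\[
\mu^{-N/C}\ \le\ T^*,\ \nu^*\ \le\ \mu^{-CN}.
\]
\end{thm}

The proof is in Appendix~\ref{app:same}. For the square layers $m=d$ used by \citet{xu2021}, the exponent has order $d^2$. For $d=1$ and $K\ge2$ it still has order $m^2$.

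\subsection{Comparison with eluder dimension and generalized rank}

Call $f$ \emph{$\epsilon$-dependent} on $f_1,\dots,f_k$ if, for all $z,z'\in\cZ$,
\[
\sum_{i\le k}(f_i(z)-f_i(z'))^2\le\epsilon^2\quad\Longrightarrow\quad|f(z)-f(z')|\le\epsilon .
\]
Theorem~5 of \citet{xu2021} uses the length $\dim^s_E$ of the shortest sequence on which the whole class is $\epsilon$-dependent. The usual eluder dimension $\dim_E$ of the dual class is the length of the longest sequence in which, for some $\epsilon'\ge\epsilon$, no term is $\epsilon'$-dependent on the earlier ones. Neither quantity grows with the size of the network.

\begin{prop}\label{prop:eluder}
For $\cF_{K,m}$ and $0<\epsilon\le1$, we have $\dim^s_E\le d$ and $\dim_E\le4(17/\epsilon)^{2d}$. Moreover, a linear space of dimension at most $(17/\epsilon)^d$ approximates the whole class uniformly within $\epsilon$.
\end{prop}

\begin{proof}
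Every $1$-Lipschitz function is $\epsilon$-dependent on the $d$ coordinates. Partition $\cZ$ into at most $(17/\epsilon)^d$ cells of diameter at most $\epsilon/4$. Their indicators span the required space. In an independent sequence, each $f_i$ has a pair $(z_i,z_i')$ that violates the implication at scale $\epsilon'$. If the pair of an earlier $f_j$ lies in the same two cells, then $|f_j(z_i)-f_j(z_i')|>\epsilon'/2$. Hence each ordered pair of cells is used at most four times.
\end{proof}

The eluder bound therefore cannot certify more than $d$ tasks, while the true number is $\mu^{-\Theta(N)}$. The dimension of an approximating linear space, which is the quantity behind generalized rank, does not bound $T^*$ from above either. To exploit it one takes linear combinations of fitted source networks, and these need not lie in $\cG$.

\section{Extra width for the target task}

Linear combinations become available when the target network is wider. For one hidden layer we can say almost exactly how much they help.

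\begin{thm}\label{thm:width}
Let $K=L=1$ and fix $0<\epsilon<1$. There is $C=C(\epsilon)$ with the following property. Let $d\ge1$, $m\ge C$ and $0<\mu\le(dm)^{-C}$, and let $\cG=\cN_{1,\kappa m}$ for an integer $1\le\kappa\le m^{1-\epsilon}$. Then
\[
\frac{dm}{C\kappa^{1+\epsilon}}\log\frac1\mu\ \le\ \log T^*,\ \log\nu^*\ \le\ \frac{C\,dm}{\kappa}\log\frac1\mu .
\]
\end{thm}

The proof is in Appendix~\ref{app:width}. For example, a shallow target network of width $m^{3/2}$ still needs exponentially many tasks in $dm^{1/2-\epsilon}$. By Theorem~\ref{thm:depth}(a), two hidden layers of width $dm$ need only $d$ tasks.

\section{Discussions}

For ReLU networks, the cost of diversity is set by the number of parameters in the prediction function. At comparable width, removing this cost takes as many extra layers as were discarded after pretraining.

Our lower bounds are worst-case over distributions and representations. They do not rule out diversity for a fixed feature distribution or a restricted class of representations, and they do not predict which minimizer gradient descent finds. The depth threshold is proved only under the width restriction in Theorem~\ref{thm:depth}(b). Its location is exact, but we do not know whether the exponents $1/2$ and $1$ in Corollary~\ref{cor:depth} can be raised for all depths.

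\begin{thebibliography}{99}
\bibitem[Aliakbarpour et~al.(2024)]{aliakbarpour2024} Aliakbarpour, M., Bairaktari, K., Brown, G., Smith, A., Srebro, N., and Ullman, J. (2024). Metalearning with very few samples per task. \emph{COLT}.
\bibitem[Baum(1988)]{baum1988} Baum, E.~B. (1988). On the capabilities of multilayer perceptrons. \emph{Journal of Complexity}, 4.
\bibitem[Bubeck et~al.(2020)]{bubeck2020} Bubeck, S., Eldan, R., Lee, Y.~T., and Mikulincer, D. (2020). Network size and size of the weights in memorization with two-layers neural networks. \emph{NeurIPS}.
\bibitem[Chen et~al.(2020)]{chen2020} Chen, T., Kornblith, S., Norouzi, M., and Hinton, G. (2020). A simple framework for contrastive learning of visual representations. \emph{ICML}.
\bibitem[Du et~al.(2021)]{du2021} Du, S.~S., Hu, W., Kakade, S.~M., Lee, J.~D., and Lei, Q. (2021). Few-shot learning via learning the representation, provably. \emph{ICLR}.
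\bibitem[Li et~al.(2022)]{li2022} Li, G., Kamath, P., Foster, D.~J., and Srebro, N. (2022). Understanding the eluder dimension. \emph{NeurIPS}.
\bibitem[Mont\'ufar et~al.(2014)]{montufar2014} Mont\'ufar, G., Pascanu, R., Cho, K., and Bengio, Y. (2014). On the number of linear regions of deep neural networks. \emph{NeurIPS}.
\bibitem[Oquab et~al.(2014)]{oquab2014} Oquab, M., Bottou, L., Laptev, I., and Sivic, J. (2014). Learning and transferring mid-level image representations using convolutional neural networks. \emph{CVPR}.
\bibitem[Russo and Van~Roy(2013)]{russo2013} Russo, D. and Van~Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}.
\bibitem[Siegel(2004)]{siegel2004} Siegel, A. (2004). On universal classes of extremely random constant-time hash functions. \emph{SIAM Journal on Computing}, 33.
\bibitem[Telgarsky(2016)]{telgarsky2016} Telgarsky, M. (2016). Benefits of depth in neural networks. \emph{COLT}.
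\bibitem[Thorup(2013)]{thorup2013} Thorup, M. (2013). Simple tabulation, fast expanders, double tabulation, and high independence. \emph{FOCS}.
\bibitem[Tripuraneni et~al.(2020)]{tripuraneni2020} Tripuraneni, N., Jordan, M.~I., and Jin, C. (2020). On the theory of transfer learning: The importance of task diversity. \emph{NeurIPS}.
\bibitem[Wang et~al.(2025)]{wang2025} Wang, Z., Zhang, C., and Vinayak, R.~K. (2025). Bridging lifelong and multi-task representation learning via algorithm and complexity measure. arXiv:2511.01847.
\bibitem[Xu and Tewari(2021)]{xu2021} Xu, Z. and Tewari, A. (2021). Representation learning beyond linear prediction functions. arXiv:2105.14989.
\bibitem[Yun et~al.(2019)]{yun2019} Yun, C., Sra, S., and Jadbabaie, A. (2019). Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. \emph{NeurIPS}.
\bibitem[Zhang et~al.(2024)]{zhang2024} Zhang, T.~T., Lee, B.~D., Ziemann, I., Pappas, G.~J., and Matni, N. (2024). Guarantees for nonlinear representation learning: Non-identical covariates, dependent data, fewer samples. arXiv:2410.11227.
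\end{thebibliography}

\appendix

\section{Tools for the lower bounds}

Throughout the appendices, constants may depend on $K,L,\alpha,\gamma,\epsilon$, and $m$ is larger than a suitable constant. The \emph{magnitude} of a network is the largest absolute value of a parameter other than $\beta$. We write $e_i$ for standard basis vectors.

We use two elementary facts. First, a function in $\cN_{K,m}$ has at most $(m+1)^K$ affine pieces on any line, since each layer splits each existing piece at most $m$ times. Second, call three collinear points labeled $0,1,0$ in order a \emph{triple}. An affine function is monotone along a triple, so its total squared error there is at least $1/2$. Hence, on a disjoint union of triples,
\begin{equation}\label{eq:triples}
\text{a function that is affine on at least half of the triples has mean squared error}\ \ge\tfrac1{12}.
\end{equation}

\subsection{Hard instances}

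A \emph{$(Q,r)$-hard instance} for $\cN_{K',m'}$, with constant $C_0\ge1$, is a random tuple $(\cX,z,u,y)$. Here $\cX$ is a finite set with the uniform distribution, $z,u:\cX\to\cZ$ and $y:\cX\to\{0,1\}$. We require the following.
\begin{itemize}
\item[(H1)] In every outcome, $y=g\circ z$ for some $g\in\cN_{L,m}$ of magnitude at most $Q^{C_0}$.
\item[(H2)] In every outcome, $\E_X(g(u(X))-y(X))^2\ge1/12$ for all $g\in\cN_{K',m'}$.
\item[(H3)] For each fixed $\phi\in\cN_{K,m}$ with $|\phi|\le1$ on $\cZ$, with probability at least $1-Q^{-r/2}$ we have $\phi\circ z=g\circ u$ for some $g\in\cN_{K,m}$ of magnitude at most $Q^{C_0}$.
\end{itemize}

\begin{lem}\label{lem:reduce}
Suppose that such an instance exists for every integer $Q\ge(dm)^{C_0}$. There is $C=C(C_0,K,L)$ such that, if $r\ge C$ and $0<\mu\le(dm)^{-C}$, then $\min\{T^*,\nu^*\}\ge\mu^{-r/C}$ for every $\cG\subseteq\cN_{K',m'}$.
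\end{lem}

\begin{proof}
Put $C_1=2(K+L+2)(C_0+1)+5$, $Q=\lfloor\mu^{-1/C_1}\rfloor$ and $\lambda=Q^{-C_0-1}$. For large $C$ we have $Q\ge(dm)^{C_0}$.

Let $g\in\cN_{k,m}$ have magnitude at most $Q^{C_0}$, so that its weight matrices and vectors have norm at most $dmQ^{C_0}\le1/\lambda$. For $0<\eta\le1$, replace $W_j,b_j,a,\beta$ by $\lambda W_j,\ \eta\lambda^jb_j,\ \lambda a,\ \eta\lambda^{k+1}\beta$. This gives
\begin{equation}\label{eq:scale}
\tilde g\in\cF_{k,m}\quad\text{with}\quad\tilde g(\eta v)=\eta\lambda^{k+1}g(v)\quad\text{for all }v .
\end{equation}

Set $\eta_0=\lambda^{K+1}$, $h^*=\eta_0z$ and $h=u$. By (H1) and \eqref{eq:scale}, some $f\in\cF_{ta}$ has $f\circ h^*=\lambda^{K+L+2}y$. The class $\cN_{K',m'}$ is closed under scalar multiplication, so (H2) gives
\[
\cE_\cG(h\mid f)\ge\lambda^{2(K+L+2)}/12\ge2Q^{-C_1}\ge\mu+Q^{-C_1}.
\]

For a source task $f_t$, apply (H3) to $\phi(v)=(f_t(\eta_0v)-f_t(0))/\eta_0$. When the event in (H3) occurs,
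\[
f_t\circ h^*=f_t(0)+\lambda^{K+1}g\circ h .
\]
By \eqref{eq:scale} with $\eta=1$, the error of task $t$ is then zero. Otherwise we say that the task fails. Its error is still at most $1$, as the constant $f_t(0)$ shows.

By averaging, in some outcome the fraction $p$ of failing tasks is at most $Q^{-r/2}$. Diversity forces $\nu p\ge Q^{-C_1}$. Thus $p>0$, which gives $T\ge1/p\ge Q^{r/2}$, and also $\nu\ge Q^{r/2-C_1}$. For $r\ge4C_1$, both are at least $Q^{r/4}\ge\mu^{-r/(8C_1)}$.
\end{proof}

\subsection{Interpolation on a line}

A function on a finite set $S\subset\mathbb R$ \emph{has $s$ runs} if $S$ splits into at most $s$ blocks of consecutive points, on each of which the function is affine. Part (b) below is a version of the familiar two-layer memorization construction \citep[see][]{yun2019}.

\begin{lem}\label{lem:fit}
Let $0<\zeta\le1$, let $S\subset[0,1]$ have gaps at least $\zeta$, and let $\psi:S\to[-1,1]$ have $s$ runs.
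\begin{enumerate}
\item[(a)] On $S$, $\psi$ is a sum of at most $2s$ terms $\pm\sigma(ax+b)$ with $|a|,|b|\le4/\zeta$.
\item[(b)] If $K_0\in\{1,2\}$ and $s\le m^{K_0}/64$, then $\psi$ is computed on $S$ by a network of depth $K_0$, width $m$ and magnitude at most $32/\zeta^2$.
\end{enumerate}
\end{lem}

\begin{proof}
The linear interpolant of $\psi$ has slopes at most $2/\zeta$ in absolute value, and its knots $x_j$ are endpoints of blocks. On $S$ it is therefore a constant plus a combination of at most $2s-1$ units $\sigma(x-x_j)$. This proves (a), and (b) for $K_0=1$.

For $K_0=2$, let $k=\lceil\sqrt s\rceil\le m/4$. Collect the blocks into at most $k$ consecutive groups of at most $k$ blocks, and apply (a) to each group. For each sign and each $i\le2k$, define $\ell_i^\pm$ on $S$ as follows. On each group it is the affine function inside that group's $i$th term of that sign, or zero if there is no such term. Then
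\[
\psi=\sum_{i\le 2k}\sigma(\ell_i^+)-\sum_{i\le 2k}\sigma(\ell_i^-),
\]
which is a second layer of $4k$ units. All the $\ell_i^\pm$ are bounded by $8/\zeta$ and affine on the same groups. By the construction in (a), they are affine combinations of the same $2k$ first-layer units, with coefficients at most $32/\zeta^2$.
\end{proof}

\subsection{Random Cantor sets}\label{app:cantor}

Take a forest with a constant number $H$ of levels. It has $n$ nodes on level $1$, which we regard as siblings, and every node above level $H$ has $c$ children. Let $V$ be the number of nodes and let $Q\ge\max\{n,c,m\}$. Let $\iota(\omega)\ge1$ be the index of the node $\omega$ among its siblings. Each node is given a zero-one vector $\Psi(\omega)$ with at most $Q$ ones.

Draw a vector $U$ with independent entries uniform on $\{0,\dots,Q-1\}$. Put $R=Q^3$ and give $\omega$ the digit
\[
\xi(\omega)=\iota(\omega)+Q\langle U,\Psi(\omega)\rangle\in\{1,\dots,R-2\}.
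\]
Siblings have different digits, since these differ modulo $Q$. For $\omega$ on level $k$, with ancestors $\omega_1,\dots,\omega_k=\omega$, let
\[
\pi(\omega)=\sum_{j\le k}\xi(\omega_j)R^{-j},\qquad I(\omega)=[\pi(\omega),\pi(\omega)+R^{-k}).
\]
These intervals are nested along the forest and disjoint within a level. Each leaf $\omega$ contributes the triple $\pi(\omega)+R^{-H}\{\frac14,\frac12,\frac34\}$, with labels $y=0,1,0$. Let $S$ be the union of these triples. With $\zeta=R^{-H}/4=Q^{-O(1)}$, the set $S$ lies in $[\zeta,1-\zeta]$ and has gaps at least $\zeta$.

Given a finite set $B\subset\mathbb R$, call $\omega$ \emph{hit} if $I(\omega)$ meets $B$.

\begin{lem}\label{lem:hit}
Fix $B$ and an integer $r\ge1$, and suppose $Q\ge(V|B|)^2$.
\begin{enumerate}
\item[(a)] With probability at least $1-Q^{-r/2}$, the vectors $\Psi(\omega)$ of the hit nodes have rank less than $r$.
\item[(b)] If $\chi$ nodes are hit, then $S$ splits into at most $n+(c+3)\chi$ blocks. Each block is a single point or a set $S\cap I(\omega)$ with $\omega$ not hit.
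\end{enumerate}
\end{lem}

\begin{proof}
(a) Fix $r$ nodes with linearly independent vectors, and one point of $B$ for each. The point lies in $I(\omega)$ only if its base-$R$ digit at the level of $\omega$ equals $\xi(\omega)$. These conditions are $r$ independent linear equations in $U$. Given the entries of $U$ outside $r$ pivot positions, the equations have at most one solution. They therefore hold with probability at most $Q^{-r}$. A union bound gives $(V|B|/Q)^r\le Q^{-r/2}$.

(b) Split each hit leaf into three single points. Every other leaf has a highest ancestor, possibly itself, that is not hit. That ancestor is on level $1$ or is a child of a hit node, so there are at most $n+c\chi$ such ancestors.
\end{proof}

\subsection{Folding}

\begin{lem}\label{lem:fold}
Let $S$ be as above, with $n_0$ triples, and put $K_0=\min\{K,2\}$. Suppose an integer $s\ge1$ satisfies
\begin{equation}\label{eq:fold}
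s\le m^{K_0}/64,\qquad n_0m^K\ge256\,s\,(m'+1)^{K'} .
\end{equation}
Suppose also that:
\begin{enumerate}
\item[(i)] the labels on $S$ are always computed by a network of depth $L$, width $m$ and magnitude $Q^{O(1)}$;
\item[(ii)] for each fixed $\phi\in\cN_{K,m}$, the function $\psi(x)=\phi(xe_1)$ has $s$ runs on $S$ with probability at least $1-Q^{-r/2}$.
\end{enumerate}
Then there is a $(Q,r)$-hard instance for $\cN_{K',m'}$ with $C_0=O(1)$.
\end{lem}

\begin{proof}
Let $\tau_k(x)=\operatorname{dist}(kx,2\mathbb Z)$. On $[0,1]$,
\[
\tau_k(x)=\sigma(kx)+2\sum_{i=1}^{k-1}(-1)^i\sigma(kx-i),
\]
and $\tau_k$ maps each of $k$ subintervals affinely onto $[0,1]$. Also $\tau_k\circ\tau_{k'}=\tau_{kk'}$. Put $k=\lfloor m^{K_0}/(64s)\rfloor$ and $F=km^{K-K_0}\ge m^K/(128s)$. Define
\[
\cX=[0,1]\cap\tau_F^{-1}(S),\qquad u(x)=xe_1,\qquad z(x)=\tau_F(x)e_1,
\]
and give $x$ the label of $\tau_F(x)$. Then (H1) is assumption (i).

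The set $\cX$ consists of $Fn_0\ge2(m'+1)^{K'}$ triples with disjoint convex hulls. A function in $\cN_{K',m'}$ has breakpoints in at most half of these hulls, so \eqref{eq:triples} gives (H2).

For (H3), suppose $|\phi|\le1$ on $\cZ$ and $\psi$ has $s$ runs on $S$. Then $\psi\circ\tau_k$ has $ks\le m^{K_0}/64$ runs on $[0,1]\cap\tau_k^{-1}(S)$, a set with gaps at least $\zeta/k$. Lemma~\ref{lem:fit} computes it in $K_0$ layers. Preceding these by $K-K_0$ layers that each compute $\tau_m$ gives $\psi\circ\tau_F$ on $\cX$, with depth $K$, width $m$ and magnitude $Q^{O(1)}$.
\end{proof}

\section{Proof of Theorem \ref{thm:depth}}\label{app:depth}

\paragraph{Part (a).} On $\cZ$ we have $z_t=\sigma(\cdots\sigma(z_t+1)\cdots)-1$, so the coordinates belong to $\cF_{so}$. For $g_1,\dots,g_d\in\cF_{so}$ and $f\in\cF_{ta}$, the function $g=f\circ(g_1,\dots,g_d)$ belongs to $\cN_{K+L,dm}$. Since $f$ is $1$-Lipschitz,
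\[
\E\bigl(g(h(X))-f(h^*(X))\bigr)^2\le\sum_{t=1}^d\E\bigl(g_t(h(X))-h^*_t(X)\bigr)^2 .
\]
Taking infima over the $g_t$ proves (a).

\paragraph{Parameters for part (b).} Fix an integer $J\ge1$ with $2\alpha+3/J<\gamma$, and set
\[
c=\Bigl\lfloor\Bigl(\frac{m}{2L+6}\Bigr)^{1/J}\Bigr\rfloor,\quad\Sigma=\{1,\dots,c\}^J,\quad D=\lfloor m/2\rfloor,\quad r=\lceil m^{\alpha+1/J}\rceil,\quad s=5cr^2 .
\]
Then $|\Sigma|=\Theta(m)$, $s=o(m^\gamma)$ and $r\log m=o(m)$. Let $Q\ge(dm)^{C_0}$ for a large constant $C_0$.

We first need an encoding of addresses that one layer can compute.

\begin{lem}\label{lem:code}
For each $0\le i\le L$ there are bits $E_{j,l}(v)$, for $j\le D$, $l\le i$ and $v\in\Sigma$, such that any $r$ or fewer of the vectors
\[
\Phi(p_1,\dots,p_i)=\Bigl(\prod_{l\le i}E_{j,l}(p_l)\Bigr)_{j\le D},\qquad(p_1,\dots,p_i)\in\Sigma^i,
\]
are linearly independent.
\end{lem}

\begin{proof}
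The case $i=0$ is trivial. Otherwise choose independent fair bits. Fix at most $r$ tuples, and reveal the coordinates $j$ one at a time. As long as the revealed vectors are dependent, fix a nontrivial dependency. Its value in the next coordinate is a nonzero multilinear polynomial of degree $i$ in fresh bits, because distinct tuples give distinct monomials.

Such a polynomial is nonzero with probability at least $2^{-i}$. Indeed, after fixing the variables outside one monomial of top degree, a nonzero multilinear polynomial in $i$ bits remains. So the rank rises with conditional probability at least $2^{-L}$ at each step until it is full. Since $r=o(D)$, a Chernoff bound gives failure probability $e^{-\Omega(m)}$. There are at most $m^{Lr}=e^{o(m)}$ sets of tuples, so a union bound finishes the proof.
\end{proof}

\paragraph{The forest.} Use Appendix~\ref{app:cantor} with $n=c$ and $H=LJ$. Nodes are nonempty words over $\{1,\dots,c\}$, and $\iota$ is the last letter. Write a node uniquely as $\omega=(p_1,\dots,p_i,w)$, where $0\le i<L$, each $p_l\in\Sigma$, and $w$ is a word of length between $1$ and $J$. Abbreviate $(p_1,\dots,p_i)$ by $p_{\le i}$. Define vectors $\Theta\in\{0,1\}^{|\Sigma|+D}$ and $\Psi$ by
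\[
\Theta(\varnothing)=e_1,\qquad\Theta(p_{\le i})=\bigl(e_{p_i},\Phi(p_{\le i-1})\bigr)\quad(i\ge1),\qquad\Psi(\omega)=e_{(i,w)}\otimes\Theta(p_{\le i}).
\]
Each $\Psi(\omega)$ has at most $D+1\le Q$ ones. The set $S$ has $n_0=|\Sigma|^L=\Theta(m^L)$ triples. Since $s=o(m^\gamma)$ and $(m'+1)^{K'}\le m^{K+L-\gamma}$, condition \eqref{eq:fold} holds. We now check the two assumptions of Lemma~\ref{lem:fold}.

\paragraph{A fixed source function has few runs.} Let $B$ be the set of breakpoints of $x\mapsto\phi(xe_1)$. Both $V$ and $|B|$ are $m^{O(1)}$, so Lemma~\ref{lem:hit} applies. Work on the event in its part (a). Let $r_{i,w}$ be the rank of the vectors of the hit nodes with a given pair $(i,w)$. Different pairs use disjoint coordinates, so $\sum r_{i,w}<r$.

Fix $(i,w)$ with $i\ge1$. The first block of $\Theta$ shows that these hit nodes have at most $r_{i,w}$ distinct values of $p_i$. They also have at most $r_{i,w}$ distinct values of $p_{\le i-1}$. Otherwise Lemma~\ref{lem:code} would give $r_{i,w}+1\le r$ independent vectors in the second block. So there are at most $r_{i,w}^2$ such nodes, and the same bound is clear for $i=0$.

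Hence $\chi\le\sum r_{i,w}^2\le r^2$. By Lemma~\ref{lem:hit}(b), the function has $c+(c+3)r^2\le s$ runs on $S$. This is assumption (ii).

\paragraph{The labels have depth $L$.} Let $x\in S$ belong to the leaf $(p_1,\dots,p_L)$. Put $x_0=x$ and
\[
x_i=R^{iJ}\bigl(x-\pi(p_{\le i})\bigr),\qquad1\le i\le L .
\]
All digits lie in $\{1,\dots,R-2\}$, so $x_i\in[1/R,1-1/R]$. Also $x_L\in\{\frac14,\frac12,\frac34\}$.

We build the network by induction on $i=0,\dots,L-1$. We maintain that
\begin{equation}\label{eq:state}
x_i,\qquad e_{p_1},\dots,e_{p_i},\qquad\Theta(p_{\le i})
\end{equation}
are affine functions of layer $i$, where layer $0$ is the input. This holds for $i=0$. For $v=(v_1,\dots,v_J)\in\Sigma$, let
\[
\Delta_v=R^{(i+1)J}\bigl(x-\pi(p_{\le i},v)\bigr)=R^Jx_i-\sum_{k=1}^JR^{J-k}\,\xi(p_{\le i},v_1\cdots v_k).
\]
For fixed $U$ and $v$, each digit in this sum is an affine function of $\Theta(p_{\le i})$. So $\Delta_v$ is an affine function of layer $i$. If $v=p_{i+1}$, then $\Delta_v=x_{i+1}$. Otherwise $\Delta_v-x_{i+1}$ is a nonzero integer, and $\Delta_v\notin[0,1]$.

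For $i+1<L$, layer $i+1$ has three groups of units.
\begin{itemize}
\item For each $v$, it has the four units $\sigma(\Delta_v-\theta)$ with $\theta\in\{0,1/R,1-1/R,1\}$. Their span contains two functions of $\Delta_v$ that vanish outside $[0,1]$ and equal $1$ and $\Delta_v$, respectively, on $[1/R,1-1/R]$. The first is coordinate $v$ of $e_{p_{i+1}}$. The sum of the second over $v$ is $x_{i+1}$.
\item It has $i|\Sigma|$ units that copy $e_{p_1},\dots,e_{p_i}$.
\item It has the $D$ units $\sigma\bigl(\sum_{l\le i}E_{j,l}(p_l)-i+1\bigr)$, which form $\Phi(p_{\le i})$. Their arguments are affine in $e_{p_1},\dots,e_{p_i}$.
\end{itemize}
This gives \eqref{eq:state} for $i+1$, with at most $(L+3)|\Sigma|+D\le m$ units. For $i+1=L$, the label of $x$ equals
\[
\sum_{v\in\Sigma}\Bigl(4\sigma(\Delta_v-\tfrac14)-8\sigma(\Delta_v-\tfrac12)+4\sigma(\Delta_v-\tfrac34)\Bigr),
\]
which uses $3|\Sigma|\le m$ units. All coefficients are $Q^{O(1)}$. This is assumption (i).

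Lemmas~\ref{lem:fold} and~\ref{lem:reduce} now give $\min\{T^*,\nu^*\}\ge\mu^{-r/C}\ge\mu^{-m^\alpha}$ for large $m$. \qed

\section{Proof of Theorem \ref{thm:same}}\label{app:same}

\paragraph{Upper bound.} Changing each of $W_k,b_k,a$ by at most $\delta$ in norm, within its unit ball, changes a function in $\cF_{K,m}$ by $O(\delta)$ on $\cZ$. By the volume bound for norm balls, the functions with $\beta=0$ have a uniform $\delta$-net of size
\begin{equation}\label{eq:net}
T\le(C/\delta)^{O(dm+(K-1)m^2)} .
\end{equation}
Use this net as the source tasks, with $\delta=\sqrt{\mu/2}$. Up to an additive constant, every target $f$ is within $\delta$ of some $f_t$. Hence $\cE_\cG(h\mid f)\le2\cE_{\cF_{so}}(h\mid f_t)+\mu$, and the net is $(2T,\mu)$-diverse.

\paragraph{Lower bound.} The case $K=1$ is the lower bound of Theorem~\ref{thm:width} with $\kappa=1$. For $K\ge2$, use Appendix~\ref{app:cantor} with distinct standard basis vectors $\Psi(\omega)$ and
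\[
H=2,\qquad c=2^{K+9},\qquad n=\Bigl\lfloor\frac{m^2}{192c}\Bigr\rfloor,\qquad s=2n,\qquad r=\Bigl\lceil\frac n{c+3}\Bigr\rceil .
\]
Then $n_0=cn$, and \eqref{eq:fold} holds with $(K',m')=(K,m)$.

The set $S$ has $3cn\le m^2/64$ points, so Lemma~\ref{lem:fit} computes its labels in two layers. Further layers copy this nonnegative output. This is assumption (i) of Lemma~\ref{lem:fold}.

For (ii), apply Lemma~\ref{lem:hit} to the breakpoints of $x\mapsto\phi(xe_1)$, with $Q\ge(dm)^{C_0}$. The rank now equals the number of hit nodes. So, with probability at least $1-Q^{-r/2}$, the function has $n+(c+3)(r-1)\le s$ runs.

Since $r=\Omega(m^2)=\Omega(N)$ and $d\le m$, Lemma~\ref{lem:reduce} finishes the proof. \qed

\section{Proof of Theorem \ref{thm:width}}\label{app:width}

\paragraph{Upper bound.} Up to a constant, every target is a sum of $\kappa$ functions in $\cF_{1,\lceil m/\kappa\rceil}$. As source tasks, take the net \eqref{eq:net} for this smaller class, with $\delta=\sqrt{\mu/2}/\kappa$. Then $\log T=O((dm/\kappa)\log(1/\mu))$. A sum of $\kappa$ fitted source networks lies in $\cG$, so
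\[
\cE_\cG(h\mid f)^{1/2}\le\kappa\Bigl(\sum_t\cE_{\cF_{so}}(h\mid f_t)\Bigr)^{1/2}+\kappa\delta .
\]
The tasks are therefore $(2\kappa^2T,\mu)$-diverse.

\medskip
To gain the factor $d$ in the lower bound, we replace the line by many short segments in general position. The next lemma adapts the slab construction of \citet{baum1988}, in its ReLU form \citep{bubeck2020}, from points to segments.

\begin{lem}\label{lem:seg}
There is an absolute constant $C_*\ge1$ such that, for all $d,M\ge1$, there are affine maps $\Gamma_1,\dots,\Gamma_M:[0,1]\to\cZ$ with the following properties.
\begin{enumerate}
\item[(a)] For every affine $\ell:\mathbb R^d\to\mathbb R$, the function $\sigma\circ\ell\circ\Gamma_j$ is affine for all but at most $3d$ indices $j$.
\item[(b)] Let $S_j\subset[\zeta,1-\zeta]$ have gaps at least $\zeta$, and let $\psi_j:S_j\to[-1,1]$ have $s_j\ge1$ runs. Then some network $g$ with one hidden layer satisfies $g\circ\Gamma_j=\psi_j$ on $S_j$ for all $j$. Its width is at most $C_*(\max_js_j+d^{-1}\sum_js_j)$, and its magnitude is at most $(2dM/\zeta)^{C_*}$.
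\end{enumerate}
\end{lem}

\begin{proof}
For $d<6$, take $\Gamma_j(x)=M^{-1}(j-1+x)e_1$ and use Lemma~\ref{lem:fit}(a). Now let $d\ge6$.

\emph{General position.} Put $\delta=(4dM)^{-3}$. Draw $p_j,q_j$, for $j\le M$, independently and uniformly from $[-1,1]^d$. We claim that both of the following hold with positive probability.
\begin{enumerate}
\item[(i)] No $(w,\theta)$ with $\|w\|_\infty=1$ has $|\langle w,p_j\rangle-\theta|\le d\delta$ for $2d+2$ indices $j$.
\item[(ii)] Any at most $d/2$ of the $2M$ vectors, say $v_i$, satisfy $\|\sum_i\lambda_iv_i\|_\infty\ge\delta\|\lambda\|_\infty$ for all $\lambda$.
\end{enumerate}
If (i) fails, then $|\theta|\le2d$. Rounding $(w,\theta)$ to multiples of $\delta$ gives one of at most $(5d/\delta)^{d+1}$ pairs, for which the same inequalities hold with $2d\delta$. Since $w$ has an entry $\pm1$, each inequality has probability at most $2d\delta$. So (i) fails with probability at most
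\[
(5d/\delta)^{d+1}(2Md\delta)^{2d+2}=(20d^3M^2\delta)^{d+1}<1/3 .
\]
If (ii) fails, normalize $\|\lambda\|_\infty=1$ and round in the same way. This gives one of at most $(6M/\delta)^{d/2}$ combinations, all $d$ of whose coordinates are at most $d\delta$ in absolute value. The probability of this is at most $(6M/\delta)^{d/2}(d\delta)^d<1/3$. The claim follows.

Fix such vectors, and put $\Gamma_j(x)=p_j+\delta'xq_j$ with $\delta'=\delta/(4M^2)$. Dividing these maps by $2d$ at the end places them in $\cZ$ and costs a factor $2d$ in magnitude. If $\sigma\circ\ell$ is not affine on segment $j$, then $\ell$ is nonconstant and has a zero there. So (a) follows from (i).

\emph{Three units serve many segments.} By (ii) and duality, any values $c_i$ on at most $d/2$ of the vectors are attained by a linear function of $\ell_1$-norm at most $\sum_i|c_i|/\delta$. Let $A$ be a set of at most $k=\lfloor d/6\rfloor$ indices, and note that $2k+1\le d/2$. Suppose we are given a term $\sigma(a_jx+b_j)$ for each $j\in A$, with $|a_j|,|b_j|\le4/\zeta$. Choose a linear $\ell$ with $\ell(\Gamma_j(x))=a_jx+b_j$ for $j\in A$. Let $\Lambda=1+2\|\ell\|_1$, which bounds $|\ell|$ on all segments.

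For each $j\notin A$, choose a linear function of $\ell_1$-norm at most $1/\delta$ that equals $1$ at $p_j$ and vanishes at $p_i,q_i$ for all $i\in A$. Let $\ell'$ be a combination of these functions with independent coefficients uniform on $[-1,1]$. For each $j\notin A$, the event $|\ell'(p_j)|\le1/(2M)$ has probability at most $1/(2M)$. Fix a choice that avoids all these events. Since $\|\ell'\|_1\le M/\delta$, we have $|\ell'|\ge1/(4M)$ on every segment outside $A$. Also $\ell'=0$ on the segments in $A$.

Put $\ell''=\ell+12M\Lambda\ell'$. It equals $\ell$ on the segments in $A$, and $|\ell''|\ge2\Lambda$ on the others. Hence
\[
\sigma(\ell'')-2\sigma(\ell''-\Lambda)+\sigma(\ell''-2\Lambda)
\]
equals the given term on each segment in $A$ and vanishes on all other segments. Its magnitude is polynomial in $dM/\zeta$.

\emph{Counting units.} Write each $\psi_j$ as a sum of at most $2s_j$ signed terms, by Lemma~\ref{lem:fit}(a). For each sign, list the terms in order of $j$ and deal them cyclically into
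\[
\max\Bigl\{2\max_js_j,\ \Bigl\lceil\frac2k\sum_js_j\Bigr\rceil\Bigr\}
\]
batches. Each batch has at most $k$ terms, all from different segments, and so costs three units. Since $k\ge d/12$, this proves (b).
\end{proof}

\paragraph{Lower bound.} Put $c_0=1/(6C_*)$, $J=\lceil1/\epsilon\rceil$ and
\[
c=\lceil(12\kappa/c_0)^{1/J}\rceil,\qquad\rho=c^J,\qquad n=\lfloor c_0dm/\rho\rfloor,\qquad r=\lceil n/(c+3)\rceil .
\]
Then $12\kappa/c_0\le\rho=O(\kappa)$. Since $\kappa\le m^{1-\epsilon}$, for large $m$ we have
\[
\rho\le c_0m,\qquad c_0dm/2\le n\rho\le c_0dm .
\]

Apply Lemma~\ref{lem:seg} twice, to fix $n$ segments $\Gamma_j$ and $n\rho$ segments $\Gamma'_{j,l}$, where $j\le n$ and $l\le\rho$. Then draw $S$ as in Appendix~\ref{app:cantor}, with $H=J+1$, distinct standard basis vectors $\Psi(\omega)$, and $Q\ge(dm)^{C_0}$. Let $S_j$ consist of the $\rho$ triples below the $j$th node of level $1$. Define
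\[
\cX=\{(j,l,x):j\le n,\ l\le\rho,\ x\in S_j\},\qquad z(j,l,x)=\Gamma_j(x),\qquad u(j,l,x)=\Gamma'_{j,l}(x),
\]
and give $(j,l,x)$ the label of $x$.

For (H1), each $S_j$ has $3\rho$ points. Lemma~\ref{lem:seg}(b) computes the labels from $z$ with width at most $C_*(3\rho+3\rho n/d)\le m$.

For (H2), Lemma~\ref{lem:seg}(a) shows that a network of width $\kappa m$ has at most $3d\kappa m$ breakpoints in total on the segments $\Gamma'_{j,l}$. These segments carry $n\rho^2\ge6d\kappa m$ triples, so \eqref{eq:triples} applies.

For (H3), let $B$ be the union of the breakpoints of the functions $\phi\circ\Gamma_j$. It does not depend on $S$, and $|B|\le nm$. By Lemma~\ref{lem:hit}, with probability at least $1-Q^{-r/2}$ the functions $\phi\circ\Gamma_j$ have $s_j$ runs on $S_j$, where
\[
s_j\le3\rho,\qquad\sum_js_j\le n+(c+3)(r-1)\le2n .
\]
Each of these functions is repeated on $\rho$ of the segments $\Gamma'_{j,l}$. Lemma~\ref{lem:seg}(b) then computes $\phi\circ z$ from $u$ with width at most $C_*(3\rho+2n\rho/d)\le m$.

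All magnitudes are $Q^{O(1)}$, so this is a $(Q,r)$-hard instance for $\cN_{1,\kappa m}$. Finally,
\[
r=\Omega\Bigl(\frac{dm}{\rho c}\Bigr)=\Omega\Bigl(\frac{dm}{\kappa^{1+\epsilon}}\Bigr),
\]
which is $\Omega(m^{\epsilon^2})$ and so exceeds any constant for large $m$. Lemma~\ref{lem:reduce} completes the proof. \qed

\end{document}
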